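# Bounding the Rank of Deep Multi-Relational MPNNs: A Sharp Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting a graph into several edge relations lets a message-passing neural network (MPNN) avoid convergence to a rank-one state. How much rank can survive at large depth has remained open. We answer this question for ReLU networks with Gaussian weights. For every graph, width and input, and any $l\ge2$ nonnegative relations, the expected relative squared error of the best rank-$r$ approximation after $t$ layers is

$$O\big(t^{-2}+(1+\log_l r)^{-2/3}\big).$$

This bound is tight in all three parameters. Deep representations therefore have a numerical rank that is bounded independently of the size of the graph. At accuracy $\varepsilon$, the best split achieves $l^{\Theta(\varepsilon^{-3/2})}$. On $n$ nodes, the largest effective rank is $\exp\Theta(\log^{2/3}l\,\log^{1/3}n)$. Splitting into directed acyclic graphs by node degree attains the optimal order on suitable graphs. For many relations, we also obtain the exact constants. They are tail probabilities of a critical branching process defined by the ReLU.

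## 1 Introduction

Repeated message passing drives node representations towards a matrix of rank one. This phenomenon is known as rank collapse, and it includes over-smoothing [2, 5]. Roth, Bause, Kriege and Liebig [1] proposed to counter it by distributing the edges over $l$ relations, each with its own feature transformation. They give a condition under which a layer produces up to $l$ linearly independent representations. They also observe that a split based on node degrees stays away from rank one for 128 layers.

This leaves open how informative deep representations can be. Linear independence says nothing about the size of singular values, and a matrix far from rank one may be close to rank two. Since the number of relation sequences of length $t$ is $l^t$, one may hope that a good split keeps a constant fraction of all $n$ directions. The existing guarantee only provides $l$.

We show that the truth lies between these values, and we locate it. Our bounds hold at initialization and require no spectral gap, symmetry, degree bound or normalization. Our main contributions are the following:

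- We bound the spectrum of every ReLU MPNN with nonnegative relations in terms of one fixed random tree. The bound holds at every width. It shows that no split into a bounded number of relations keeps an unbounded numerical rank (Section 4).
- We prove matching lower bounds for every $l\ge2$. The optimal order is attained on every large regular expander of degree at most $l/2$, and on suitable graphs by the degree-based split of [1] (Section 5).
- We determine the largest effective rank up to a constant in the exponent, and the exact optimal approximation error as $l\to\infty$ (Section 5).

## 2 Preliminaries

We write $[l]=\{1,\dots,l\}$, $\mathbf J$ for the all-ones matrix and $\odot$ for the entrywise product. The letters $c,C,n_0$ denote positive constants, which are absolute unless stated otherwise.

**Multi-Relational MPNNs.** Let $\mathbf X^{(0)}\in\mathbb R^{n\times d_0}$ be any input and $\sigma(x)=\max(x,0)$. An *$l$-relational MPNN* of width $d$ computes

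$$\mathbf X^{(t)}=\sigma\Big(\sum_{k=1}^l\mathbf A_k^{(t)}\mathbf X^{(t-1)}\mathbf W_k^{(t)}\Big)\in\mathbb R^{n\times d}.\tag{1}$$

The relations $\mathbf A_k^{(t)}\in\mathbb R_{\ge0}^{n\times n}$ are deterministic and may change between layers. All weights are independent $\mathcal N(0,2/d)$ variables. As $\sigma$ is positively homogeneous, any other variance gives the same results.

The MRS-GCN of [1] assigns each directed edge to one relation and keeps its entry of $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$, where $\mathbf D$ is the degree matrix. Its degree-based version $\text{MRS-GCN}_{\rm DA}$ has three relations, for neighbors of higher, lower and equal degree. Equation (1) also covers MRS-SAGE, polynomial filters in the adjacency matrix, and convolutional networks with one relation per filter tap.

**Measuring Rank Collapse.** Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\mathbf X\mathbf X^\top/\|\mathbf X\|_F^2$. We use the rank-$r$ distance and the effective rank [17] of the Gram matrix:

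$$\mathrm{RD}_r(\mathbf X)=\min_{\operatorname{rank}\mathbf Y\le r}\frac{\|\mathbf X-\mathbf Y\|_F^2}{\|\mathbf X\|_F^2}=\sum_{j>r}\lambda_j,\qquad \operatorname{erank}(\mathbf X)=\exp\Big(-\sum_j\lambda_j\log\lambda_j\Big).$$

We set $\mathrm{RD}_r(\mathbf 0)=0$ and $\operatorname{erank}(\mathbf 0)=1$. The *numerical rank* at accuracy $\varepsilon$ is the least $r$ with $\mathbb E\,\mathrm{RD}_r\le\varepsilon$.

## 3 Related Work

**Rank Collapse with One Relation.** Convergence to a one-dimensional subspace is known for small weights [5] and for linear networks [2, 7]. Niu et al. [8] prove it for infinitely wide ReLU networks with one symmetric relation. DeZoort and Hanin [9] study over-smoothing in ReLU networks at initialization. Zhang et al. [6] prove collapse for nonnegative weights. They also find that continuous relaxations of the rank track performance better than energy-based metrics, which motivates our measures.

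**Multiple Computational Graphs.** Several relations can amplify different signals in different channels [1–4]. These works establish linear independence or show what suitable weights can represent. To our knowledge, no upper bound valid for all splits was known, nor any guarantee of a numerical rank above $l$ at large depth.

**Kernels and Branching Processes.** We use the arc-cosine kernel [10] and its compositions [11]. Daniely et al. [12] sample features of compositional kernels by a branching recursion. Liang and Tran-Bach [13] identify the kernels of multilayer perceptrons with Galton–Watson generating functions. The idea of a tree expansion comes from these works, and the rate $t^{-2}$ for perceptrons is known [14]. Spectra of convolutional kernels at fixed depth are studied in [15, 16].

In an MPNN, neighbors share a transformation and their messages interfere, so the expansion is no longer a Galton–Watson law. Our new ingredients are a domination principle that handles this interference and constructions that attain it. These use port numberings, as in [18], and an estimate on the range of a branching random walk. On lattices, such ranges were studied in [19].

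## 4 Bounding the Rank of All Multi-Relational MPNNs

In the infinite-width limit, a ReLU layer maps a correlation $\rho$ to [10]

$$f(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}=\sum_{a\ge0}f_a\rho^a.$$

Since $f''(\rho)=1/(\pi\sqrt{1-\rho^2})$, the nonzero coefficients are

$$f_0=\frac1\pi,\qquad f_1=\frac12,\qquad f_{2j+2}=\frac{\binom{2j}{j}}{\pi4^j(2j+1)(2j+2)}\quad(j\ge0).$$

Thus $f_a=O(a^{-5/2})$. As $f(1)=f'(1)=1$, they form a probability distribution with mean one.

**Definition 4.1** (ReLU tree). The ReLU tree $T$ is the ordered rooted tree in which every vertex independently has $a$ children with probability $f_a$. We denote its number of edges by $S$ and its height by $H$.

The ReLU tree does not depend on the graph or the split, yet it controls all of them.

**Theorem 4.2** (The ReLU tree bounds the spectrum of every split.) *For every $l$-relational MPNN and all integers $r\ge1$, $s\ge0$ and $0\le m<t$,*

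$$\mathbb E\,\mathrm{RD}_r(\mathbf X^{(t)})\le \mathbb P(S>s)+\mathbb P(H\ge m)+24^m\sqrt{(4l)^s/r}.$$

All proofs are given in Appendix A. We write the infinite-width Gram matrix as a sum over trees, where a tree with $s$ edges that ends before the input contributes rank at most $l^s$. Aggregation can change the share of each tree in the norm of a node, so an induction on norms loses a factor in each layer. Instead, we show that in *every entry* of the Gram matrix, the distribution over trees is dominated by $T$. The width drops out because a narrow network has low rank anyway, while a wide one is close to its limit over the last $m$ layers.

The tails of $S$ and $H$ are $O(s^{-2/3})$ and $O(m^{-2})$. This leads to our main bound.

**Theorem 4.3** (No split keeps an unbounded numerical rank.) *For every $l$-relational MPNN with $l\ge2$ and all $t,r\ge1$,*

$$\mathbb E\,\mathrm{RD}_r(\mathbf X^{(t)})\le C\Big(\frac1{t^2}+\frac1{(1+\log_lr)^{2/3}}\Big).\tag{2}$$

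After $O(\varepsilon^{-1/2})$ layers, the numerical rank is thus at most $l^{O(\varepsilon^{-3/2})}$. Keeping it proportional to $n$ requires $n^{\Omega(1)}$ relations. This is not caused by a few nodes of large norm, as any fixed positive rescaling of the nodes can be absorbed into the last relations.

Choosing the relations from the data gains at most a logarithmic factor.

**Corollary 4.4** (Data-dependent relations obey the same law.) *Let the nonnegative relations of each layer be random, with the weights of that layer independent of these relations and of all earlier layers. Then (2) holds with $\mathrm{RD}_{r\lceil\log 2n\rceil}$ on the left.*

This covers sums of $l$ attention heads with separate query and key weights.

Nonnegativity cannot be dropped. For the single relation $\mathbf I-\mathbf J/n$ and input $\mathbf I$, the infinite-width Gram matrix at every depth $t\ge1$ is proportional to $f(\rho)\mathbf J+(1-f(\rho))\mathbf I$ with $\rho=-1/(n-1)$. Hence $\mathrm{RD}_r\ge(1-1/\pi)(1-r/n)$. This agrees with the known benefit of batch normalization [23].

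## 5 Attaining the Bound by Splitting the Graph

The domination behind Theorem 4.2 is an equality on the diagonal when no node mixes two neighbors within one relation. This suggests the following splits.

**Definition 5.1** (Port system). A port system on a node set $\mathcal V$ consists of a map $\nu\colon\mathcal V\times[l]\to\mathcal V$ and a probability vector $p_v$ on $[l]$ for each node. Its relations have entries $\mathbf A_k[v,\nu(v,k)]=\sqrt{p_v(k)}$ and are zero elsewhere. A *port* is a pair $(v,k)$. It is *open* if $p_v(k)>0$.

When ports are opened at random, a tree with $s$ edges can read $\Theta(s\log l)$ bits about the surroundings of a node. Different nodes then occupy almost orthogonal directions.

**Theorem 5.2** (The two-thirds law is tight.) *For all $n\ge n_0$, $l\ge2$, $t\ge1$ and $1\le r\le\sqrt n$, there are $l$ relations and an input on $n$ nodes such that, for all sufficiently large widths,*

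$$\mathbb E\,\mathrm{RD}_r(\mathbf X^{(t)})\ge c\Big(\frac1{t^2}+\frac1{(1+\log_lr)^{2/3}}\Big).$$

For small $\varepsilon$, the optimal numerical rank at large depth is therefore $l^{\Theta(\varepsilon^{-3/2})}$. We also obtain a statement without an accuracy parameter.

**Corollary 5.3** (The largest effective rank.) *For $n\ge n_0$, $2\le l\le n$ and $t\ge1$, the supremum of $\mathbb E\log\operatorname{erank}(\mathbf X^{(t)})$ over all $l$-relational MPNNs on $n$ nodes is*

$$\Theta\big(t^{-2}\log n+\log^{2/3}l\,\log^{1/3}n\big).$$

The optimum can be reached on undirected graphs with the usual normalization, even from a fully over-smoothed input.

**Theorem 5.4** (MRS-GCNs attain the optimal order.) *In both of the following cases, the input $\mathbf X^{(0)}=\mathbf D^{1/2}\mathbf 1$ gives*

$$\lim_{d\to\infty}\mathbb E\,\mathrm{RD}_r(\mathbf X^{(t)})\ge c\,(1+\log_lr)^{-2/3}\qquad\text{for all }t\ge C(1+\log_lr)^{1/3}.$$

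1. *For any $l\ge2\Delta$ and $r\le\sqrt n$, the MRS-GCN with a suitable split of any $\Delta$-regular graph on $n\ge n_0$ nodes whose nontrivial normalized eigenvalues lie in $[-\beta,\beta]$. Here $c,C,n_0$ depend only on $\Delta\ge3$ and $\beta\in(0,1)$.*
2. *For infinitely many $n$ and any $r\le\sqrt n$, the degree-based $\text{MRS-GCN}_{\rm DA}$, with $l=3$, on a suitable connected simple graph with $n$ nodes and maximum degree $8$.*

In the sense of the best case over all graphs, no choice of three relations improves on the degree ordering by more than a constant factor.

Finally, the ReLU tree gives the exact answer when there are many relations. Let

$$\mathcal R(l,r)=\limsup_{t\to\infty}\ \sup\ \mathbb E\,\mathrm{RD}_r(\mathbf X^{(t)}),$$

where the supremum ranges over all $l$-relational MPNNs of any size and width.

**Theorem 5.5** (The optimal error is a staircase.) *For every non-integer $\gamma>0$,*

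$$\lim_{l\to\infty}\mathcal R(l,\lfloor l^\gamma\rfloor)=\mathbb P(S>\gamma).$$

The first two steps are $1-1/\pi\approx0.68$ for $0<\gamma<1$ and $1-3/(2\pi)\approx0.52$ for $1<\gamma<2$.

## 6 Conclusion

We determined how much rank splitting the computational graph can preserve. A good split keeps far more than one direction per relation, but no split keeps a numerical rank that grows with the graph unless the number of relations grows too.

Our results have limitations. They concern Gaussian initialization, and the lower bounds take the width large for each depth. They do not bound the exact rank. Residual connections, normalization layers and trained weights are not covered. Since signed relations escape the bound, a natural next question is which sparse signed splits keep a numerical rank proportional to $n$.

## A Mathematical Details

### A.1 Auxiliary Results

**Lemma 1.** *For integers $m\ge0$ and $s\ge1$,*

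$$(m+1)^{-2}\le\mathbb P(H\ge m)\le45(m+1)^{-2},\qquad\mathbb P(S\ge s)\le4s^{-2/3}.$$

*Proof.* Let $g(x)=f(1-x)-(1-x)$. Then $g'(x)=\arccos(1-x)/\pi$ lies between $\sqrt{2x}/\pi$ and $\sqrt x/2$ on $[0,1]$. Hence $0.3\,x^{3/2}\le g(x)\le x^{3/2}/3$.

The numbers $x_m=\mathbb P(H\ge m)$ satisfy $x_0=1$ and $x_{m+1}=1-f(1-x_m)=x_m-g(x_m)$. As $1+y/2\le(1-y)^{-1/2}\le1+y$ on $[0,1/3]$, we get $0.15\le x_{m+1}^{-1/2}-x_m^{-1/2}\le1/3$. This proves the first claim.

Let $z=s/(s+1)$ and $x=1-\mathbb Ez^{S+1}$. Conditioning on the root gives $1-x=zf(1-x)$, so $g(x)\le(1-z)/z=1/s$. Since $z^{s+1}\le1/e$, we obtain $(1-1/e)\,\mathbb P(S\ge s)\le x\le(0.3s)^{-2/3}$. ∎

Let $\mathbf K^{(m)}=\mathbf X^{(m)}\mathbf X^{(m)\top}$. For a positive semidefinite $\mathbf K\ne\mathbf 0$, let $\mathrm{rd}_r(\mathbf K)$ be the minimum of $\operatorname{tr}((\mathbf I-\Pi)\mathbf K)/\operatorname{tr}\mathbf K$ over orthogonal projections $\Pi$ of rank at most $r$. Then $\mathrm{RD}_r(\mathbf X^{(m)})=\mathrm{rd}_r(\mathbf K^{(m)})$. Define

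$$\Phi_m(\mathbf M)=\sum_k\mathbf A_k^{(m)}\mathbf M\mathbf A_k^{(m)\top},\qquad\kappa(\mathbf Q)_{ij}=\sqrt{Q_{ii}Q_{jj}}\;f\Big(\frac{Q_{ij}}{\sqrt{Q_{ii}Q_{jj}}}\Big),$$

where $\kappa(\mathbf Q)_{ij}=0$ if $Q_{ii}Q_{jj}=0$. The infinite-width iterates are

$$\bar{\mathbf K}^{(0)}=\mathbf K^{(0)},\qquad\bar{\mathbf Q}^{(m)}=\Phi_m(\bar{\mathbf K}^{(m-1)}),\qquad\bar{\mathbf K}^{(m)}=\kappa(\bar{\mathbf Q}^{(m)}).$$

In Lemmas 2 and 3 we assume that $\mathbf K^{(0)}$ has nonnegative entries. All these matrices then have nonnegative entries.

Let $\mathbf N_m=\operatorname{diag}(\bar Q^{(m)}_{ii})^{1/2}$ and $\Psi_m(\mathbf M)=\mathbf N_m^+\Phi_m(\mathbf M)\mathbf N_m^+$, where $+$ denotes the pseudoinverse. We define a matrix $\mathbf K_\tau^{(m)}$ for each finite ordered tree $\tau$ of height at most $m$. For $m=0$ it is $\mathbf K^{(0)}$. For $m\ge1$, if the children of the root carry the subtrees $\tau_1,\dots,\tau_a$, it is

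$$\mathbf K_\tau^{(m)}=f_a\,\mathbf N_m\Big(\Psi_m(\mathbf K^{(m-1)}_{\tau_1})\odot\dots\odot\Psi_m(\mathbf K^{(m-1)}_{\tau_a})\Big)\mathbf N_m.\tag{3}$$

The empty product is $\mathbf J$.

**Lemma 2.**

1. *Each $\mathbf K_\tau^{(m)}$ is positive semidefinite with nonnegative entries, and $\sum_\tau\mathbf K_\tau^{(m)}=\bar{\mathbf K}^{(m)}$.*
2. *If $\tau$ has $s$ edges and height less than $m$, then $\operatorname{rank}\mathbf K_\tau^{(m)}\le l^s$.*
3. *If $\bar K_{ij}^{(m)}>0$, a random tree with law $\mu^{(m)}_{ij}(\tau)=\mathbf K_\tau^{(m)}[i,j]/\bar K^{(m)}_{ij}$ can be coupled with $T$ so that it is a subtree of $T$ with the same root.*

*Proof.* We use induction on $m$. The case $m=0$ is immediate.

Part 1 follows from the Schur product theorem and from expanding $\bar{\mathbf K}^{(m)}=\sum_af_a\mathbf N_m\Psi_m(\bar{\mathbf K}^{(m-1)})^{\odot a}\mathbf N_m$. All terms are nonnegative, so they may be rearranged.

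For part 2, a single vertex gives $f_0\mathbf N_m\mathbf J\mathbf N_m$, which has rank at most one. The map $\Psi_m$ multiplies the rank by at most $l$, and the rank is submultiplicative under $\odot$.

For part 3, let $\rho=\Psi_m(\bar{\mathbf K}^{(m-1)})_{ij}\in[0,1]$. By (3), the root has $a$ children with probability $f_a\rho^a/f(\rho)$. The likelihood ratio to $(f_a)$ is nonincreasing in $a$, so this law is stochastically dominated by $(f_a)$. Given $a\ge1$, the subtrees are independent with common law

$$\sum_{k,i',j'}\frac{\mathbf A_k^{(m)}[i,i']\;\mathbf A_k^{(m)}[j,j']\;\bar K^{(m-1)}_{i'j'}}{\bar Q^{(m)}_{ij}}\;\mu_{i'j'}^{(m-1)}.$$

The coefficients are nonnegative and sum to one. By induction, each subtree can thus be coupled inside an independent copy of $T$. Combining these couplings with a monotone coupling of the root degrees proves the claim. ∎

**Lemma 3.** *For all $m,i,j$,*

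$$\big\|K_{ij}^{(m)}-\bar K_{ij}^{(m)}\big\|_{L^2}\le\frac{24^m}{2\sqrt d}\sqrt{\bar K^{(m)}_{ii}\bar K^{(m)}_{jj}}.$$

*In particular, $\mathbb E\,\mathrm{RD}_r(\mathbf X^{(m)})\to\mathrm{rd}_r(\bar{\mathbf K}^{(m)})$ as $d\to\infty$ if $\bar{\mathbf K}^{(m)}\neq\mathbf 0$.*

*Proof.* Let $\delta_m$ be the smallest factor for which the inequality holds for all $i,j$, so $\delta_0=0$. Write $\mathbf Q=\Phi_m(\mathbf K^{(m-1)})$ and $\bar{\mathbf Q}=\bar{\mathbf Q}^{(m)}$. Note that $\bar Q_{ii}=\bar K^{(m)}_{ii}$.

For $m\ge2$ we have $(\bar K_{ii}^{(m-1)}\bar K_{jj}^{(m-1)})^{1/2}\le\pi\bar K_{ij}^{(m-1)}$, because $f\ge1/\pi$ on $[0,1]$. Nonnegativity of the relations gives

$$\|Q_{ij}-\bar Q_{ij}\|_{L^2}\le\pi\delta_{m-1}\bar Q_{ij}\le\pi\delta_{m-1}\sqrt{\bar Q_{ii}\bar Q_{jj}}.$$

This also holds for $m=1$, where $\mathbf Q=\bar{\mathbf Q}$.

If $\bar Q_{ii}=0$, then row $i$ of both Gram matrices vanishes almost surely. We may therefore rescale so that $\bar Q_{ii}=\bar Q_{jj}=1$. As $f$ is $1$-Lipschitz and bounded by one,

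$$|\kappa(\mathbf Q)_{ij}-\kappa(\bar{\mathbf Q})_{ij}|\le|Q_{ij}-\bar Q_{ij}|+2\big|\sqrt{Q_{ii}Q_{jj}}-1\big|\le|Q_{ij}-\bar Q_{ij}|+2|Q_{ii}-1|+2|Q_{jj}-1|.$$

Given $\mathbf Q$, the entry $K^{(m)}_{ij}$ is the mean of $d$ independent copies of $2\sigma(z_i)\sigma(z_j)$ with $\mathbf z\sim\mathcal N(0,\mathbf Q)$. It has expectation $\kappa(\mathbf Q)_{ij}$ and variance at most $6Q_{ii}Q_{jj}/d$. Hence

$$\delta_m\le5\pi\delta_{m-1}+\sqrt{6/d}\,(1+\pi\delta_{m-1})\le24\,\delta_{m-1}+\sqrt{6/d}.\tag{4}$$

This gives the bound. The limit follows because $\mathrm{rd}_r$ is bounded, and continuous away from zero. ∎

### A.2 Proof of Theorem 4.2

Let $r_0=(4l)^s$. We may assume $m\ge1$ and $r_0\le r<d$, since otherwise the right side is at least one or the left side is zero.

Condition on $\mathbf X^{(t-m)}$, which has nonnegative entries as $t-m\ge1$. Treat it as the input of the last $m$ layers. Let $\mathbf K$ and $\bar{\mathbf K}$ be the resulting Gram matrix and infinite-width iterate. If $\bar{\mathbf K}=\mathbf 0$, then $\mathbf K=\mathbf 0$ by Lemma 3. Otherwise rescale so that $\operatorname{tr}\bar{\mathbf K}=1$.

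Let $\mathbf L$ be the sum of $\mathbf K_\tau^{(m)}$ over trees with at most $s$ edges and height less than $m$. Ordered trees are counted by the Catalan numbers, so there are at most $4^s$ such trees. By Lemma 2, $\operatorname{rank}\mathbf L\le r_0$ and $\mathbf L\preceq\bar{\mathbf K}$.

This family of trees is closed under taking subtrees with the same root. Part 3 of Lemma 2, applied to the diagonal, gives $\operatorname{tr}\mathbf L\ge1-\varepsilon$ with $\varepsilon=\mathbb P(S>s)+\mathbb P(H\ge m)$. The projection $\Pi$ onto the range of $\mathbf L$ thus satisfies $\operatorname{tr}(\Pi\bar{\mathbf K})\ge1-\varepsilon$. For $\mathbf K\ne\mathbf 0$,

$$\mathrm{rd}_r(\mathbf K)\le1-\frac{\operatorname{tr}(\Pi\mathbf K)}{\operatorname{tr}\mathbf K}\le1-\operatorname{tr}(\Pi\mathbf K)+|\operatorname{tr}\mathbf K-1|\le\varepsilon+\sqrt{r_0}\,\|\mathbf K-\bar{\mathbf K}\|_F+|\operatorname{tr}\mathbf K-1|.\tag{5}$$

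By Lemma 3, both $\|\mathbf K-\bar{\mathbf K}\|_F$ and $|\operatorname{tr}\mathbf K-1|$ have expectation at most $24^m/(2\sqrt d)$. The claim follows from $d>r$. ∎

### A.3 Proof of Theorem 4.3

Let $L=\log_lr$, $s=\lfloor L/6\rfloor$ and $m=\min(t-1,\lfloor L^{1/3}\rfloor)$. By Lemma 1, the first two terms in Theorem 4.2 sum to at most $C(t^{-2}+(1+L)^{-2/3})$. Since $4l\le l^3$, we have $(4l)^s\le\sqrt r$. The third term is therefore at most $24^{L^{1/3}}2^{-L/4}\le C(1+L)^{-2/3}$. ∎

### A.4 Proof of Corollary 4.4

We may assume that $d>r\log 2n$ and that $r$ exceeds a large constant. Define the infinite-width iterates using the realized relations. Lemma 2 holds for each realization.

In the proof of Lemma 3, let $\delta_m$ now be the random maximum of the relative errors over all $i,j$. The first inequality in (4) holds for each realization, with $\sqrt{6/d}$ replaced by

$$\eta_m=\max_{i,j}\frac{|K_{ij}^{(m)}-\kappa(\mathbf Q)_{ij}|}{\sqrt{Q_{ii}Q_{jj}}},$$

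where $0/0=0$. Given the past and the current relations, each error is a mean of $d$ independent centered variables with bounded subexponential norm. Bernstein's inequality and a union bound show that $\eta_m$ has conditional mean at most $C\sqrt{\log(2n)/d}\le C/\sqrt r\le1$. Hence $\mathbb E\delta_m\le C\,24^m/\sqrt r$.

The right side of (5) is at most $\varepsilon+2\sqrt{r_0}\,\delta_m$. We conclude as in Section A.3. ∎

### A.5 Lower Bounds for Port Systems

The *walk* of a port system moves from $v$ to $\nu(v,k)$ through port $(v,k)$ with probability $p_v(k)$. The *branching walk* from $i$ places the root of $T$ at $i$ and lets each child take an independent step from the position of its parent. It produces a tree $\theta$ with edge labels in $[l]$, whose law we denote by $P_i$.

We fix $\nu$ and a set of *marked* ports, and choose the vectors $p_v$ at random. Let $M$ be the number of distinct marked ports used by the branching walk, and let $h_*=\lceil\sqrt{\log n}\,\rceil$. For an integer $B\ge1$, $\beta\in(0,1)$ and $q\ge2$, consider the following conditions.

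- **(P1)** For every outcome and start, the walk is at any given node after $j\le h_*$ steps with probability at most $B\beta^j$.
- **(P2)** For every outcome and start, one of the first $B$ steps uses a marked port with probability at least $1/B$.
- **(P3)** Any $R$ distinct marked ports are all open with probability at most $q^{-R}$.
- **(P4)** Let $U_i$ be the set of nodes reached from $i$ by at most $h_*$ applications of $\nu$. For all but $n^{5/4}$ pairs $(i,j)$, the families $(p_v)_{v\in U_i}$ and $(p_v)_{v\in U_j}$ are independent.

Throughout this subsection, the input is $\mathbf X^{(0)}=\mathbf 1$.

**Lemma 4.** *Assume (P3) and (P4). Let $h\le h_*$, and suppose that $P_i(M\ge R,\ H<h)\ge\alpha$ for every outcome and every $i$. Then some outcome satisfies*

$$\mathrm{rd}_r(\bar{\mathbf K}^{(t)})\ge\alpha-2\sqrt{r\,(q^{-R}+n^{-3/4})}\qquad\text{for all }t\ge h.$$

*Proof.* For a port system, $\Phi(\mathbf M)_{ij}=\sum_k\sqrt{p_i(k)p_j(k)}\,\mathbf M[\nu(i,k),\nu(j,k)]$. Thus all infinite-width iterates have unit diagonal, and $\mathbf N_m=\mathbf I$. By induction in (3), every tree $\tau$ of height less than $t$ satisfies

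$$\mathbf K_\tau^{(t)}[i,j]=\sum_{\text{labelings }\theta\text{ of }\tau}\sqrt{P_i(\theta)P_j(\theta)}.$$

Define $\mathbf Z[i,\theta]=\sqrt{P_i(\theta)}$, where $\theta$ ranges over labeled trees of height less than $h$. By Lemma 2, $\bar{\mathbf K}^{(t)}\succeq\mathbf Z\mathbf Z^\top$ for $t\ge h$.

Call $\theta$ *rich at $j$* if following its labels from $j$ uses at least $R$ distinct marked ports. This property does not depend on the outcome. Obtain $\mathbf Y$ from $\mathbf Z$ by setting to zero all entries $(j,\theta)$ for which $\theta$ is not rich at $j$. Then $\langle\mathbf Z,\mathbf Y\rangle=\|\mathbf Y\|_F^2\ge\alpha n$. For every orthogonal projection $\Pi$ of rank at most $r$,

$$\operatorname{tr}\big((\mathbf I-\Pi)\bar{\mathbf K}^{(t)}\big)\ge\|(\mathbf I-\Pi)\mathbf Z\|_F^2\ge2\langle(\mathbf I-\Pi)\mathbf Z,\mathbf Y\rangle-\|\mathbf Y\|_F^2\ge\alpha n-2\sqrt r\,\|\mathbf Z\mathbf Y^\top\|_F.$$

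By the Cauchy–Schwarz inequality,

$$(\mathbf Z\mathbf Y^\top)_{ij}^2\le\sum_{\theta\text{ rich at }j}P_i(\theta)\,\mathbb 1[P_j(\theta)>0]\le1.$$

For a rich $\theta$, (P3) shows that $P_j(\theta)>0$ has probability at most $q^{-R}$. For an independent pair in (P4), the middle expression thus has expectation at most $q^{-R}$. Some outcome therefore has $\|\mathbf Z\mathbf Y^\top\|_F^2\le n^2q^{-R}+n^{5/4}$. Dividing by $\operatorname{tr}\bar{\mathbf K}^{(t)}=n$ proves the claim. ∎

The next lemma shows that repeated visits to the same port do not change the exponent $2/3$.

**Lemma 5.** *Assume (P1) and (P2). There are $c,C$, depending only on $B$ and $\beta$, such that for every outcome, every $i$ and every integer $R\ge1$ with $h':=\lceil CR^{1/3}\rceil\le h_*$,*

$$P_i(M\ge R,\ H<h')\ge cR^{-2/3}.$$

*Proof.* Fix the outcome, the start and an integer $h$ with $B\le h\le h_*$. Call a tree vertex *kept* if its generation lies in $[h]$ and each of its strict ancestors has at most $h^2$ children. Let $M'\le M$ be the number of distinct marked ports through which kept vertices are entered.

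*First moment.* Let $E(u)$ be the event that $u$ is kept and entered through a marked port. Let $N(u)$ count the vertices of generation at most $h$ that have the same position as $u$. Vertices entered through the same port share their position, so

$$M'\ge\sum_{u:\,E(u)}\frac1{N(u)}.$$

We use the size-biased tree [20]. As $T$ has mean offspring one, the expectation of a sum over generation $j$ equals the expectation of the term of $u_j$ in the following tree. There is a path $u_0,\dots,u_j$ from the root. The vertices $u_0,\dots,u_{j-1}$ have independent numbers of children $\xi_0,\dots,\xi_{j-1}$ with law $\mathbb P(\xi=a)=af_a$, and the path continues through a uniformly chosen child. All other vertices, including $u_j$, reproduce according to $(f_a)$. We write $\hat{\mathbb P}$ and $\hat{\mathbb E}$ for the branching walk on this tree.

Let $\mu_j$ be the probability that step $j$ of the walk uses a marked port. Since $\mathbb P(\xi>h^2)\le\min(1/2,C/h)$, every $j\in[h]$ satisfies

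$$\hat{\mathbb P}(E(u_j))=\mathbb P(\xi\le h^2)^j\mu_j\ge c\mu_j.$$

Consider a vertex of generation at most $h$ whose last common ancestor with $u_j$ is $u_{j-a}$ and which lies $b$ generations below that ancestor. By (P1), it shares the position of $u_j$ with probability at most $B\beta^{\max(a,b)}\le B\beta^{(a+b)/2}$, given the tree. Given $\xi_0,\dots,\xi_{j-1}$, the expected number of such vertices is at most $\xi_{j-a}$ for $a\ge1$ and at most one for $a=0$. Summing over $a$ and $b$ gives

$$\hat{\mathbb E}[N(u_j)\mid\xi_0,\dots,\xi_{j-1}]\le C\Big(1+\sum_{a=1}^j\beta^{a/2}\xi_{j-a}\Big).$$

We have $\mathbb E\xi^{1/4}<\infty$. Jensen's inequality and subadditivity of the fourth root yield $\hat{\mathbb E}N(u_j)^{1/4}\le C$. By Hölder's inequality,

$$\hat{\mathbb E}\Big[\frac{\mathbb 1[E(u_j)]}{N(u_j)}\Big]\ge\frac{\hat{\mathbb P}(E(u_j))^5}{(\hat{\mathbb E}N(u_j)^{1/4})^4}\ge c\mu_j^5.$$

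Condition (P2) gives $\sum_{j\le h}\mu_j\ge\lfloor h/B\rfloor/B$. By convexity, $\mathbb EM'\ge c_1h$.

*Second moment.* The kept vertices form generations $1,\dots,h$ of a Galton–Watson process with offspring mean at most one and variance at most $\sum_{a\le h^2}a^2f_a\le Ch$. The size of generation $j$ thus has second moment at most $1+Chj$. It follows that $\mathbb EM'^2\le Ch^4$.

*Conclusion.* By Lemma 1, $\mathbb E[M';M'<R]\le\mathbb E\min(S,R)\le12R^{1/3}$. Choose $h=\lceil C_1R^{1/3}\rceil$ with $C_1=\max(B,24/c_1)$. Then $\mathbb E[M';M'\ge R]\ge c_1h/2$, and the Cauchy–Schwarz inequality gives

$$\mathbb P(M\ge R)\ge\frac{(c_1h/2)^2}{Ch^4}\ge c_2R^{-2/3}.$$

If the constant in $h'$ is large enough, then $h'\ge h$ and Lemma 1 gives $\mathbb P(H\ge h')\le c_2R^{-2/3}/2$. ∎

**Lemma 6.** *Assume (P1)–(P4), $n\ge n_0$ and $r\le n^{2/3}$. Then some outcome satisfies*

$$\mathrm{rd}_r(\bar{\mathbf K}^{(t)})\ge c(1+\log_qr)^{-2/3}\qquad\text{for all }t\ge C(1+\log_qr)^{1/3}.$$

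*The constants depend only on $B$ and $\beta$.*

*Proof.* Let $R=\lceil2\log_qr\rceil+R_0$ for a large constant $R_0$. As $R=O(\log n)$, Lemma 5 applies for large $n$. We have $rq^{-R}\le2^{-R/2}$, so Lemma 4 gives the lower bound

$$cR^{-2/3}-2\sqrt{2^{-R/2}+n^{-1/12}}.$$

If first $R_0$ and then $n_0$ are chosen large enough, this is at least $cR^{-2/3}/2$. ∎

In the constructions below, we set $\nu(v,k)=v$ for ports that are never open. The graph with edges $\{v,\nu(v,k)\}$ then has bounded degree, and the random choices are independent across blocks of bounded diameter. Each node therefore lies in at most $e^{O(h_*)}=n^{o(1)}$ dependent pairs, so (P4) holds for large $n$.

### A.6 Proof of Theorem 5.2

Let $N=\lfloor n/2\rfloor$ and $\mathcal V=\mathbb Z_N\times\{0,1\}$. If $n$ is odd, we add an isolated node with zero features.

Node $(v,0)$ uses ports $1$ and $2$ with probability $1/2$ each. They lead to $(2v,1)$ and $(2v+1,1)$. All $l$ ports of $(v,1)$ are marked and lead to $(v,0)$. Exactly one of them is open, chosen uniformly and independently for each $v$.

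Condition (P3) holds with $q=l$, and (P2) holds with $B=2$. After $j\le h_*$ steps, the walk is uniform on at least $2^{\lfloor j/2\rfloor}$ nodes, because $2^{h_*}\le N$. This gives (P1).

Let $L=1+\log_lr$. For $t\ge CL^{1/3}$, Lemma 6 gives $\mathrm{rd}_r(\bar{\mathbf K}^{(t)})\ge cL^{-2/3}$, and $t^{-2}=O(L^{-2/3})$.

For smaller $t$, we have $L^{-2/3}=O(t^{-2})$. Take $\mathbf A_1=\mathbf X^{(0)}=\mathbf I$ and let the other relations be zero. Then $\bar{\mathbf K}^{(t)}=(1-x_t)\mathbf J+x_t\mathbf I$ with $x_t=\mathbb P(H\ge t)$. By Lemma 1, $\mathrm{rd}_r(\bar{\mathbf K}^{(t)})=x_t(1-r/n)\ge ct^{-2}$.

In both cases, Lemma 3 transfers the bound to large widths. ∎

### A.7 Proof of Corollary 5.3

Gibbs' inequality with the distribution $6/(\pi^2j^2)$ gives

$$\log\operatorname{erank}\le\log\frac{\pi^2}6+2\sum_j\lambda_j\log j=\log\frac{\pi^2}6+2\int_0^{\log n}\mathrm{RD}_{\lfloor e^x\rfloor}\,dx.$$

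Since $1+\log_l\lfloor e^x\rfloor\ge x/\log l$, integrating (2) proves the upper bound.

Conversely, $\lambda_j\le1/j$ implies $\log\operatorname{erank}\ge\log(r+1)\,\mathrm{RD}_r$. Apply Theorem 5.2 with $r=\lfloor\sqrt n\rfloor$, and use $1+\log_lr\le2\log n/\log l$. ∎

### A.8 Proof of Theorem 5.4

**Part 1.** Let $q=\lfloor l/\Delta\rfloor$ and choose $\Delta$ disjoint blocks of $q$ labels. Number the neighbors of each node. All ports in block $a$ are marked and lead to neighbor $a$. For each node and block, independently open one uniformly chosen port and give it probability $1/\Delta$.

Up to a common scalar, the relations are those of an MRS-GCN, and the input is constant. Conditions (P2) and (P3) are immediate. The walk is the simple random walk, whose $j$-step probabilities are at most $1/n+\beta^j\le2\beta^j$ for $j\le h_*$ and large $n$. This gives (P1). As $\log q$ and $\log l$ agree up to a factor depending on $\Delta$, Lemmas 6 and 3 prove the claim.

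**Part 2.** We first construct a port system and then realize it by node degrees.

*The port system.* There are arbitrarily large connected cubic graphs $G_0$ of girth at least $c\log|G_0|$ [22]. Replace each node of $G_0$ by a cycle of length 18, whose nodes have the *levels* $1,2,3,3,2,1$, repeated three times. Each cycle has six nodes of level 2. Three of them become the endpoints of the three incident edges of $G_0$. Of the other three, one is chosen uniformly and independently to receive a loop.

Give weight $w_{vv'}=1$ to cycle edges, and weight $4$ to loops and edges of $G_0$. The weights at a node $v$ are $(1,1)$ or $(1,1,4)$, with sum $w_v\in\{2,6\}$. In both cases,

$$\sum_{v'}(w_{vv'}/w_v)^2=\tfrac12.$$

Each node has at most one neighbor of higher, of lower and of equal level. These define its three ports, to which we give the probabilities $2(w_{vv'}/w_v)^2$. We mark the three possible loop ports in each cycle. Then (P3) holds with $q=3$. Condition (P2) holds because the walk uses the loop of its current cycle within ten steps with probability at least $18^{-10}$.

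*Condition (P1).* The walk is reversible with conductances $w_{vv'}^2\in\{1,16\}$. By the girth bound, its first $h_*$ steps can be identified with those on an infinite graph built in the same way from the cubic tree.

Let a finite node set $U$ of this graph contain $a$ cycles fully and $b$ cycles partly. Its edge boundary satisfies $|\partial U|\ge b$. At least $a$ tree edges leave the full cycles, and at most $3b$ of them end in partial cycles, so $|\partial U|\ge a-3b$. Together, $5|\partial U|\ge a+b\ge|U|/18$.

We use Cheeger's inequality for infinite networks [21, Section 6.2]. If the total conductance at $v$ is $c_v$ and every finite $U$ has boundary conductance at least $\phi\sum_{v\in U}c_v$, then the $j$-step probability from $v$ to $v'$ is at most $\sqrt{c_{v'}/c_v}\,(1-\phi^2/2)^j$. Here $c_v\in\{2,18\}$ and we may take $\phi=1/1620$. This proves (P1).

*Realization by degrees.* Let $\Delta_v=2,6,8$ for $v$ of level $1,2,3$. Replace $v$ by a class of $24w_v/\Delta_v\in\{6,8,24\}$ nodes. Replace each edge $vv'$ by a simple biregular bipartite graph with $24w_{vv'}$ edges, and each loop by a $4$-regular graph on its class.

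A node of class $v$ then has $\Delta_vw_{vv'}/w_v\in\{1,3,4\}$ neighbors in class $v'$. Such graphs exist because every class has at least six nodes. The degree of the node is $\Delta_v$, so the degree ordering coincides with the ordering by levels.

The resulting graph is connected. Indeed, two adjacent classes of level 3 span a $4$-regular bipartite graph on $6+6$ nodes, which is connected, and every node has a neighbor in each adjacent class. The number $n$ of nodes does not depend on the outcome and is at most 24 times that of the port system. Hence Lemma 6 applies to every $r\le\sqrt n$ when $n$ is large.

Let $\mathbf X^{(t)}$ be the state of $\text{MRS-GCN}_{\rm DA}$, and let $\tilde{\mathbf X}^{(t)}$ be that of the port system with the same weights. The ReLU commutes with positive row scalings, so $\mathbf D^{-1/2}\mathbf X^{(t)}$ evolves by mean aggregation from a constant input. By induction, its rows in class $v$ all equal $2^{-t/2}\tilde{\mathbf x}^{(t)}_v$. Therefore

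$$\mathbf X^{(t)\top}\mathbf X^{(t)}=24\cdot2^{-t}\sum_vw_v\,\tilde{\mathbf x}^{(t)}_v\tilde{\mathbf x}_v^{(t)\top}.$$

As $2\le w_v\le6$, the min-max principle gives $\mathrm{RD}_r(\mathbf X^{(t)})\ge\mathrm{RD}_r(\tilde{\mathbf X}^{(t)})/3$. Lemmas 6 and 3 complete the proof. ∎

### A.9 Proof of Theorem 5.5

Let $s=\lfloor\gamma\rfloor$ and $r=\lfloor l^\gamma\rfloor$. For fixed $m$, the last term in Theorem 4.2 vanishes as $l\to\infty$, because $s<\gamma$. Letting $m\to\infty$ afterwards gives $\limsup_l\mathcal R(l,r)\le\mathbb P(S>\gamma)$.

For the lower bound, fix $h$ and $\Delta>h^2$. Use the port system from Part 1 of Section A.8 on any large $\Delta$-regular graph. Reveal the steps of the branching walk one at a time, parents first. Each step chooses uniformly among $\Delta$ ports, so it repeats a given earlier port with probability at most $1/\Delta$. A tree with fewer than $h$ edges has height less than $h$, and all its edges use distinct ports with probability at least $1-h^2/\Delta$.

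Apply Lemma 4 with $R=s+1$, then Lemma 3, and let $n\to\infty$. This gives

$$\mathcal R(l,r)\ge\mathbb P(s<S<h)\Big(1-\frac{h^2}\Delta\Big)-2\sqrt{l^\gamma\lfloor l/\Delta\rfloor^{-(s+1)}}.$$

The last term vanishes as $l\to\infty$, because $\gamma<s+1$. Finally, let $\Delta\to\infty$ and then $h\to\infty$. Since $S$ is almost surely finite, $\liminf_l\mathcal R(l,r)\ge\mathbb P(S>\gamma)$. ∎
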